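# Tensor-Based Blind System Identification With Incomplete Arrays: Generic Bounds on the Number of Inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Low-rank tensor models for the coefficients of a finite impulse response system make blind identification possible. The uniqueness theorem for this approach assumes that all sensors work, and it needs more samples than there are delayed inputs. In this paper we study generic uniqueness for an arbitrary set of working sensors, any tensor order and any tensor rank. For a system of order $L\ge1$ observed during $K\ge 3L+2$ samples, we determine the number of inputs that can be identified, together with their coefficients at the working sensors, up to an additive term. This term is less than four times the number of parameters of one filter, regardless of the number of sensors and samples. The threshold is the smaller of the parameter count and a combinatorial measure of the redundancy of the array. The result extends to every irreducible algebraic coefficient model that is invariant under scaling and spans the sensor space. Under additional assumptions we treat random sensor failures, recovery of the inputs alone, and scattered missing samples. All results concern generic systems, generic inputs and noiseless data.**

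***Index Terms*—Blind system identification, flower decomposition, incomplete tensor, generic uniqueness, segmentation**

## I. Introduction

Blind system identification (BSI) asks for the coefficients and the inputs of a system of which only the outputs are known [1]. We consider finite impulse response (FIR) systems of order $L$ with $R$ inputs and $M$ outputs, observed during $K$ samples. Boussé, Debals and De Lathauwer [2] model each coefficient vector as a vectorized tensor of rank $P$. The data then admit a flower decomposition with a block-Toeplitz factor.

Their main uniqueness result [2, Theorem 5] builds on [3]. Among other conditions, it requires the coefficient matrix and a matrix of delayed inputs to have full column rank. Hence it applies only if

$$R\le\min\left\{\frac{M}{L+1},\ \frac{K-1}{L+2}\right\}. \tag{1}$$

In a large array the second bound is the active one, so that additional sensors bring no gain. The theorem also needs every sensor. The experiments in [2] indicate that most sensors may be switched off, but no uniqueness result is given for that case.

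Several related results are available. Subspace methods [1] handle more than $M/(L+1)$ inputs, and [4] handles general algebraic models, but both need at least $R(L+1)$ samples in this setting. Reshaping arguments, as in [5], reach a number of terms of the order of the square root of the number of entries. Taveira Blomenhofer and Casarotti [6] come close to the parameter count for models that are invariant under an irreducible group action. Their additive loss is the dimension of one term, which here grows with $K$. Moreover, convolution and missing sensors both destroy the usual irreducible action. For incomplete tensors without convolution, uniqueness conditions can be found in [7], and conditions based on rigidity and packing in [8].

In this paper we give upper and lower bounds for every set of $m$ working sensors. Let $D$ be the number of parameters of one filter and assume $L\ge 1$ and $K\ge3L+2$. We show that the threshold for generic uniqueness of the inputs and the observed coefficients is

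$$\rho=\min\left\{\frac{mK}{D+K+L-1},\ \frac{\sigma K}{L+1}\right\} \tag{2}$$

up to an additive term below $4D$. Here $\sigma$ is the smallest number of sensors that has to be removed per lost model parameter. For a complete array and fixed $K$, $L$, $P$ and tensor order $N\geq3$ with equal dimensions, the resulting bound is asymptotically exact and grows with $M$, whereas (1) stays bounded. For an incomplete array, the second term of (2) can be far below the parameter count.

In contrast to [2, Theorem 5], our conditions are generic. They do not certify a given system or provide an algorithm, and they give no uniqueness when $\rho$ is smaller than the additive term.

The proof uses the stationarity argument of Ådlandsvik [9] and Nenashev [10], as formulated in [6], and a theorem of Massarenti and Mella [11]. Two steps are new: we bound the possible obstructions in terms of $\sigma$, and we remove the dependence of the loss on $K$.

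The remainder of this section fixes the notation. Section II treats sums of generic subspaces. The main theorem is proved in Section III and applied to the flower decomposition in Section IV.

### A. Notation and definitions

We work over $\mathbb C$ and identify $\mathbb C^{m\times K}$ with $\mathbb C^m\otimes\mathbb C^K$. The unit vectors are $\mathbf e_k$ and the all-ones vector is $\mathbf 1$. A *cone* is an algebraic set that is closed under scaling. The tangent space of $V$ at a smooth point $\mathbf v$ is $T_{\mathbf v}V$. A property is *generic* if it holds on a dense Zariski open set.

We often use the following fact. If an irreducible cone spans $\mathbb C^m$, then $j$ generic points of it are linearly independent modulo any fixed subspace of codimension at least $j$.

### B. Uniqueness of sums

The *Gauss map* of a cone sends the line through a smooth point to the tangent space at that point. We use [11, Theorem 1.5] in the following form.

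**Theorem 1** (Massarenti and Mella). Consider an irreducible cone $Y$ that spans $\mathbb C^n$ and has a generically finite Gauss map. If the tangent spaces at $R+1$ generic points are in direct sum, then a sum of $R$ generic points of $Y$ has no other expression as a sum of $R$ points of $Y$, up to order.

By Terracini's lemma, the direct sum condition amounts to the nondefectivity and dimension hypotheses of [11]. The conclusion there is that the span of the $R$ points is unique. By the generalized trisecant lemma [12, Theorem 4.6.14], this span meets $Y$ in $R$ lines only, because $R\le n-\dim Y$.

## II. Sums of Generic Subspaces

The two lemmas in this section are versions of the argument in [6], [9], [10]. We include proofs because we need them without an irreducible group action. Let $\Theta$ be an irreducible variety. All families of subspaces below are obtained by linear algebra from their arguments. Hence they define rational maps to a Grassmannian.

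### A. Stationarity

**Lemma 1.** Consider families $B_j(\theta;\theta_1,\dots,\theta_j)$ with arguments in $\Theta$ that are symmetric in $\theta_1,\dots,\theta_j$ and satisfy $B_j\subseteq B_{j+1}$. If $B_j$ and $B_{j+1}$ have the same generic dimension, then generically they coincide and depend on $\theta$ only.

*Proof.* Generically $B_{j+1}=B_j$, so $B_{j+1}$ does not depend on $\theta_{j+1}$. By symmetry it depends on none of $\theta_1,\dots,\theta_{j+1}$. □

### B. The fixed part

Consider a family $T(\theta)\subseteq\mathbb C^n$ of generic dimension $w$, and write $\Sigma_j=T(\theta_1)+\dots+T(\theta_j)$.

**Definition 1.** The *fixed part* $E_j$ is the space of vectors that belong to $\Sigma_j$ for generic $(\theta_1,\dots,\theta_j)$.

By considering a basis, we see that $E_j\subseteq\Sigma_j$ generically.

**Lemma 2.** Assume that $R+1$ generic spaces $T(\theta)$ are not in direct sum. Then there is a $j\le R+w-1$ for which the generic dimension $b$ of $T(\theta)\cap E_j$ satisfies $b\ge1$ and $\dim E_j\le jb$.

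*Proof.* Take $B_j=T(\theta)\cap\Sigma_j$. For $j\ge R$ its generic dimension lies between $1$ and $w$. Hence Lemma 1 applies for some $j$ with $R\le j\le R+w-1$. Then $B_j$ does not depend on $\theta_1,\dots,\theta_j$, so $B_j=T(\theta)\cap E_j\neq0$.

Take generic $\theta_1,\dots,\theta_{j+1}$. The sum of any $j$ of the spaces $T(\theta_i)$ contains $E_j$, and its intersection with the remaining space lies in $E_j$. The spaces are therefore in direct sum modulo $E_j$. Since $E_j\subseteq\Sigma_j$, we obtain $E_j=\sum_{i\le j}(T(\theta_i)\cap E_j)$. □

## III. BSI With Algebraic Coefficient Models

We state the main theorem in Subsection III-A. Subsections III-B to III-D analyze the tangent spaces of the model, and Subsection III-E completes the proof.

### A. Blind system identification

Let $V\subseteq\mathbb C^m$ be an irreducible cone of dimension $d$ that spans $\mathbb C^m$. It is the set of admissible coefficient vectors at the working sensors. Throughout, $L\ge1$.

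A *filter* is a tuple $g=(\mathbf g^{(0)},\dots,\mathbf g^{(L)})\in F=V^{L+1}$. An *input* is a vector $s=(s[1-L],\dots,s[K])\in\mathbb C^{K+L}$. With $\mathbf s^{(l)}=(s[k-l])_{k=1}^K$, the output data are

$$\mathbf X=\sum_{r=1}^R g_r*s_r,\qquad g*s=\sum_{l=0}^L\mathbf g^{(l)}\otimes\mathbf s^{(l)}. \tag{3}$$

Decomposition (3) is *essentially unique* if every decomposition of $\mathbf X$ with $R$ filters in $F$ follows from it by permutation and by scalings $(g_r,s_r)\mapsto(c_rg_r,s_r/c_r)$. We put

$$D=(L+1)d,\qquad w=D+K+L-1.$$

**Definition 2.** For a subspace $A\subseteq\mathbb C^m$, let $\delta(A)=\dim(T_{\mathbf v}V\cap A)$ for generic $\mathbf v\in V$. The *strength* of $V$ is

$$\sigma=\min_{\delta(A)>0}\frac{\dim A}{\delta(A)}.$$

This defines $\rho$ in (2). Note that $\rho<m$.

**Theorem 2.** Let $K\ge3L+2$. Put $\Delta=2D$ if $K\ge D+L$, and $\Delta=w+d+L$ otherwise. In both cases $\Delta<4D$. For generic filters and inputs, the following holds.

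1. If $R\le\rho-\Delta$, then (3) is essentially unique.
2. If $R>\rho$, then $\mathbf X$ has infinitely many essentially different decompositions (3).

For fixed $L$, the order of $\Delta$ cannot be improved in this generality. Indeed, for $V=\mathbb C^m$ we have $\rho\to d$ as $K\to\infty$, while already two inputs can be mixed by any nonsingular matrix.

For $\theta=(g,s)$ with $g$ a smooth point of $F$, define

$$T(\theta)=\{h*s+g*t:\ h\in T_gF,\ t\in\mathbb C^{K+L}\}.$$

Its dimension is at most $w$, since $(h,t)=(g,-s)$ gives zero. Generically it is the tangent space of the cone $Y$ obtained as the closure of all terms $g*s$. We use $\Sigma_j$ and $E_j$ for this family.

For $\lambda\ne0$, the *modulation* $\mathbf g^{(l)}\mapsto\lambda^l\mathbf g^{(l)}$, $s[k]\mapsto\lambda^ks[k]$ preserves the parameter space. It multiplies column $k$ of $g*s$ by $\lambda^k$. The fixed parts are invariant under these maps, so each of them has the form

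$$E=\bigoplus_{k=1}^K A_k\otimes\mathbf e_k,\qquad A_k\subseteq\mathbb C^m. \tag{4}$$

### B. A single input

**Lemma 3.** Let $K\ge3L+2$ and $m\ge d+L$. Then (3) is generically essentially unique for $R=1$. Moreover, $Y$ has dimension $w$, spans $\mathbb C^{m\times K}$, and has a generically finite Gauss map.

*Proof.* Since $m\geq 2$, we have $d\ge2$. A generic $\theta$ has three properties:

- The vectors $\mathbf g^{(l)}$ are independent. We call their span $U$.
- No $T_{\mathbf g^{(l)}}V$ is contained in $U$, since the other $L$ coefficient vectors are independent modulo this space.
- The $L+2$ vectors $(s[k-l])_{k=2}^K$, $0\le l\le L+1$, are independent.

Let $S$ be the span of the $\mathbf s^{(l)}$, and let $z$ denote the unit delay. We first show that

$$\tilde{\mathbf s}^{(l)}\in S\ \text{ for all } l\quad\Longrightarrow\quad\tilde s\in\mathbb Cs. \tag{5}$$

Write $\tilde{\mathbf s}^{(l)}=b_l(z)s$ with $\deg b_l\le L$. The shift structure and the third property give $b_{l+1}=zb_l$. Hence $b_L=z^Lb_0$, so $b_0$ is constant. This proves (5).

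The row space of $g*s$ is $S$, which has dimension $L+1$. If $g*s=\tilde g*\tilde s$, then the $\tilde{\mathbf s}^{(l)}$ span $S$. By (5), $\tilde s$ is proportional to $s$, and this determines $\tilde g$. We have thus recovered the case $R=1$ of [2, Lemma 1], and $\dim Y=w$. Also, $Y$ contains every $\mathbf v\otimes\mathbf e_k$ with $\mathbf v\in V$, so it spans the space.

Now assume $T(\theta)=T(\tilde\theta)$, where both points have the three properties. Since $K\ge2L+2$, a suitable sum $t$ of $L+1$ exponentials has shifts $\mathbf t^{(l)}$ that are independent modulo $S$. We have

$$\tilde g*t\in T(\theta)\subseteq\mathbb C^m\otimes S+U\otimes\mathbb C^K,$$

so every $\tilde{\mathbf g}^{(l)}$ lies in $U$, and these vectors span $U$. For each $l$, the space $T(\tilde\theta)$ contains some $\mathbf v\otimes\tilde{\mathbf s}^{(l)}$ with $\mathbf v\notin U$. The same inclusion gives $\tilde{\mathbf s}^{(l)}\in S$, so $\tilde s\in\mathbb Cs$.

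Finally, there are polynomials $p_j$ of degree at most $L$ such that $\tilde g*t=\sum_j\mathbf g^{(j)}\otimes p_j(z)t$ for all $t$. This matrix lies in $T(\theta)$. Hence for each $t$ there is an input $u$ with $p_j(z)t-\mathbf u^{(j)}\in S$ for all $j$. It follows that $(p_{j+1}-zp_j)t$, restricted to $2\le k\le K$, lies in a fixed space of dimension $L+2<K-1$. A nonzero scalar filter maps the inputs onto $\mathbb C^{K-1}$, so $p_{j+1}=zp_j$. Thus $p_j=cz^j$ and $\tilde g=cg$. The tangent space therefore determines the line through $g*s$. □

### C. Short records

Lemma 2 traces a dependency among tangent spaces to a subspace of the form (4). The next lemma shows that, up to a small term, (2) accounts for all such subspaces.

**Lemma 4.** Let $K\ge3L+2$ and let $E$ have the form (4). The generic dimension $b$ of $T(\theta)\cap E$ satisfies $(\rho-d-L)\,b\le\dim E$.

*Proof.* We may assume $\rho>d+L$. Call a time $k$ *good* if $A_k$ has codimension at least $d+L$. Let $q$ be the number of good times, $\kappa=K-q$, $\delta_k=\delta(A_k)$ and $T_l=T_{\mathbf g^{(l)}}V$. We will prove

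$$b\le\frac{\kappa w}{K}+\frac{L+1}{K}\sum_{k\text{ good}}\delta_k. \tag{6}$$

This suffices. For a good time, $\rho(L+1)\delta_k/K\le\sigma\delta_k\le\dim A_k$. For any other time, $w/K\le m/\rho$ and $\rho<m$ give

$$(\rho-d-L)\,w/K\le m-d-L<\dim A_k.$$

*Step 1: decoupling the delays.* Consider times $k_0<\dots<k_p$ with $p\le L$, and subspaces $W_i$ that do not depend on $s$. We claim that, for generic $s$, the solutions $\mathbf h^{(l)}\in T_l$ of

$$\sum_{l=0}^p s[k_i-l]\,\mathbf h^{(l)}\in W_i,\qquad 0\le i\le p, \tag{7}$$

form a space of dimension at most $\sum_l\dim(T_l\cap W_l)$.

Take $s[n]=\epsilon^{n^2}$ and replace $\mathbf h^{(l)}$ by $\epsilon^{\beta_l-l^2}\mathbf h^{(l)}$, where $\beta_0=0$ and $\beta_{l+1}-\beta_l=k_l+k_{l+1}$. The exponent of $\epsilon$ in term $l$ of equation $i$ becomes $k_i^2+\beta_l-2k_il$. Its increment $k_l+k_{l+1}-2k_i$ is negative for $l<i$ and positive for $l\ge i$. Hence the exponent has its unique minimum at $l=i$. After normalization, the system tends to $\mathbf h^{(i)}\in W_i$ as $\epsilon\to0$. The claim follows because the rank cannot increase in the limit.

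*Step 2: the case $q\le L$.* For $q=0$, (6) reads $b\le w$. Otherwise apply Step 1 to all good times, with $W_i=A_{k_i}$. The image of $T(\theta)$ modulo $E$ then has dimension at least $\sum_{k\text{ good}}(d-\delta_k)$. Hence

$$b\le\frac{\kappa w}K+\sum_{k\text{ good}}\left(\frac wK-d+\delta_k\right).$$

The number $d-\delta_k$ is the dimension of the image of $V$ in $\mathbb C^m/A_k$. This image is irreducible, invariant under scaling, and spans a space of dimension at least two. Thus $d-\delta_k\ge2$, and

$$K+L-1\le(K-L-1)(d-\delta_k).$$

This is equivalent to $w/K-d+\delta_k\le(L+1)\delta_k/K$, which proves (6).

*Step 3: the case $q\ge L+1$.* Let $k_0<\dots<k_L$ be good times with the $L+1$ smallest values of $\delta_k$. Let $\mathcal N$ be the space of $(h,t)\in T_gF\times\mathbb C^{K+L}$ with $h*s+g*t\in E$. Then $\dim\mathcal N\ge b+1$. Let $\mathcal N_0\subseteq\mathcal N$ be the subspace on which $\mathbf h^{(l)}=c_l\mathbf g^{(l)}$ for scalars $c_l$.

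Let $U$ be the span of the $\mathbf g^{(l)}$. For good $k$, the $L$ coefficient vectors other than $\mathbf g^{(l)}$ are independent modulo $A_k+T_l$. Hence $T_l\cap(A_k+U)$ has dimension $\delta_k+1$.

Every $(h,t)\in\mathcal N$ satisfies (7) with $W_i=A_{k_i}+U$. The solution space of that system has dimension at most $\sum_i\delta_{k_i}+L+1$. It contains the $(L+1)$-dimensional space of tuples $(c_l\mathbf g^{(l)})_l$. Therefore

$$\dim\mathcal N\le\dim\mathcal N_0+\sum_i\delta_{k_i}.$$

For good $k$ the $\mathbf g^{(l)}$ are independent modulo $A_k$. On $\mathcal N_0$ we thus have $t[k-l]=-c_ls[k-l]$ for all good $k$ and all $l$. Let $\gamma$ be the minimum of $L+1$ and the smallest gap between good times. Then $c_{l+\gamma}=c_l$ whenever both are defined, so at most $\gamma$ of the $c_l$ are free.

The windows $[k-L,k]$ of the good times cover at least $L+1+(q-1)\gamma\ge L+q+\gamma-1$ indices. At most $\kappa-\gamma+1$ entries of $t$ remain free. Hence $\dim\mathcal N_0\le\kappa+1$ and

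$$b\le\kappa+\sum_i\delta_{k_i}.$$

The last sum is at most $\frac{L+1}{q}\sum_{k\text{ good}}\delta_k$, and it is also at most $D$. Average these bounds with weights $q/K$ and $\kappa/K$. Since $K+D\le w$, we obtain (6). □

### D. Long records

Lemma 2 loses $w$ inputs, which is too many if $K$ is large. We therefore apply Lemma 1 to two other families, each of dimension at most $D$. One of them is a linear counterpart of the contact loci studied in [13]. First we need the rank of the convolution map when the filters are known.

**Lemma 5.** Let $A$ be a proper subspace of $\mathbb C^m$. For generic $g_1,\dots,g_n\in F$, the map $(t_1,\dots,t_n)\mapsto\sum_rg_r*t_r$ into $(\mathbb C^m/A)\otimes\mathbb C^K$ is injective or surjective.

*Proof.* One example of maximal rank suffices. Choose $\mathbf v_1,\dots,\mathbf v_\mu\in V$ that form a basis modulo $A$. If $n\ge\mu$, take $\mathbf g_r^{(0)}=\mathbf v_r$ for $r\le\mu$ and all other coefficients zero. The map is then surjective.

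For $n<\mu$ we build a shift register. Number the pairs $(r,l)$ with $1\le l\le L$ as cells $c=(r-1)L+l$, and put $x_c[k]=t_r[k-l]$. Let $c^*=\min\{nL,(\mu-n)K\}$. Mark $c^*$ and the multiples of $K$ below it. There are at most $\mu-n$ marked cells. Choose the coefficients as follows:

- Put $\mathbf g_r^{(0)}=\mathbf v_r$.
- For the marked cells $(r,l)$, let the $\mathbf g_r^{(l)}$ be distinct vectors among $\mathbf v_{n+1},\dots,\mathbf v_\mu$.
- For an unmarked cell $(r,L)$ below $c^*$, put $\mathbf g_r^{(L)}=-\mathbf v_{r+1}$.
- Set all remaining coefficients to zero.

Assume that the output vanishes modulo $A$. For $1\le k\le K$ we then have $x_c[k]=0$ for marked $c$, and $x_{c+1}[k+1]=x_c[k]$ for unmarked $c<c^*$. From every $c\le c^*$ a marked cell is reached within $K-1$ steps. Hence $x_c[1]=0$ for $c\le c^*$.

The $nL$ initial values $x_c[1]$ determine a kernel vector, because the $\mathbf g_r^{(0)}$ are independent modulo $A$. The kernel thus has dimension at most $nL-c^*=\max\{0,\,n(K+L)-\mu K\}$. □

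**Lemma 6.** Let $K\ge D+L$ and $n_0\ge1$. There is an $n$ with $n_0\le n<n_0+2D$ such that

$$A=\{\mathbf v:\ \mathbf v\otimes\mathbb C^K\subseteq E_n\}$$

either equals $\mathbb C^m$ or has the following property. For generic $\theta_1,\dots,\theta_n$, every solution $h_r\in T_{g_r}F$, $t_r\in\mathbb C^{K+L}$ of

$$\sum_{r=1}^n(h_r*s_r+g_r*t_r)\in A\otimes\mathbb C^K \tag{8}$$

satisfies $h_r-c_rg_r\in A^{L+1}$ and $t_r=-c_rs_r$ for some scalars $c_r$.

*Proof. Step 1: choice of $n$.* For $\theta=(g,s)$ define

$$C_j=\{h\in T_gF:\ h*\mathbb C^{K+L}\subseteq T(\theta)+\Sigma_j\},$$

$$B_j=\Big\{\mathbf v\in\sum_lT_{\mathbf g^{(l)}}V:\ \mathbf v\otimes\mathbf 1\in\Sigma_j\Big\}.$$

Both families increase with $j$, and $g\in C_j$. The generic value of $\dim C_{n-1}+\dim B_n$ lies between $1$ and $2D$. Hence it is the same at $n$ and $n+1$ for some $n$ in the stated range. By Lemma 1, $C_{n-1}=C(\theta)$ and $B_n=B(\theta)$ depend on $\theta$ only. In particular $B(\theta)\otimes\mathbf 1\subseteq E_n$, and (4) gives $B(\theta)\subseteq A$.

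Assume $A\ne\mathbb C^m$. The map in Lemma 5 is not surjective, since otherwise $\Sigma_n$ would generically be the whole space. So it is injective, which also implies that $A$ has codimension at least two.

*Step 2: the space $C(\theta)$.* Write $h(z)=\sum_l\mathbf h^{(l)}z^l$ and $H(\theta)=\{h(1):h\in C(\theta)\}$. Convolution with a constant input shows that

$$Q=\{\mathbf v:\ \mathbf v\otimes\mathbf 1\in\Sigma_n\}$$

contains $H(\theta_1),\dots,H(\theta_n)$. It also contains $A$.

The spaces $H(\theta_r)$ are in direct sum modulo $A$. To see this, let $\mathbf v\in H(\theta_r)$ lie in $A+\sum_{i\ne r}H(\theta_i)$. Replace $\theta_r$ by a new generic point. The resulting sum of $n$ tangent spaces still contains $\mathbf v\otimes\mathbf 1$. Hence $\mathbf v\in B(\theta_r)\subseteq A$.

By modulation, $\{\mathbf v:\mathbf v\otimes(\lambda^k)_{k=1}^K\in\Sigma_n\}$ has the same generic dimension as $Q$ for every fixed $\lambda\ne0$. Taking $K$ distinct values of $\lambda$, we find

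$$K\dim Q\le\dim\Sigma_n\le nw<2nK.$$

Consequently $H(\theta)$ has dimension at most one modulo $A$. Thus $h(1)$ and $g(1)$ are dependent modulo $A$ for all $h\in C(\theta)$.

The family $C(\theta)$ is compatible with modulation. For generic $\theta$, the vectors $h(\lambda)$ and $g(\lambda)$ are therefore dependent modulo $A$ at $2L+1$ prescribed nonzero values of $\lambda$. Their $2\times2$ minors have degree at most $2L$, so they vanish identically.

Modulo $A$, a generic $g(z)$ has degree $L$ and no zeros. Indeed, this condition is open, and it holds for $\mathbf v_1+z^L\mathbf v_2$ with $\mathbf v_1,\mathbf v_2\in V$ independent modulo $A$. Hence $h(z)$ is a polynomial multiple of $g(z)$ modulo $A$, and the degrees force the multiplier to be constant. We conclude that

$$C(\theta)\subseteq\mathbb Cg+A^{L+1}. \tag{9}$$

*Step 3: the solutions of (8).* Let $\mathbf J$ be the linear map on the left of (8), taken modulo $A\otimes\mathbb C^K$. Replacing $s_r$ by $s_r+\epsilon u$ changes it into $\mathbf J+\epsilon\mathbf J'$, where $\mathbf J'$ returns $h_r*u$.

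The rank of $\mathbf J$ is maximal at a generic point. Hence $\mathbf J'$ maps the kernel of $\mathbf J$ into its image, for otherwise the rank would increase for small $\epsilon\ne0$. A solution of (8) thus satisfies $h_r*u\in\Sigma_n$ for every $u$. This means $h_r\in C(\theta_r)$.

By (9), $h_r-c_rg_r\in A^{L+1}$ for some $c_r$. Now (8) reduces to $\sum_rg_r*(c_rs_r+t_r)\in A\otimes\mathbb C^K$. The injectivity from Step 1 gives $t_r=-c_rs_r$. □

### E. Uniqueness

*Proof of Theorem 2.* If $3L+2\le K<D+L$, then $d\geq 2$ and $\Delta\le2D+d+3L-2<4D$. This proves the bound on $\Delta$.

For part 2, consider the Jacobian of (3) at a generic point. Its kernel contains the $R$ scaling directions $(g_r,-s_r)$. If $Rw>mK$, the kernel is larger by a dimension count.

If $R(L+1)>\sigma K$, choose a subspace $A$ that attains $\sigma$. The directions with $t_r=0$ and $\mathbf h_r^{(l)}\in T_{\mathbf g_r^{(l)}}V\cap A$ form a space of dimension $R(L+1)\delta(A)>K\dim A$. They are mapped into $A\otimes\mathbb C^K$, so again there is a further kernel vector. In both cases the fiber through a generic point has dimension greater than $R$. Scaling and permutation account for dimension $R$ only.

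For part 1, note that $m>\rho>\Delta\ge d+L$, so Lemma 3 applies. We show that $R+1$ generic tangent spaces of $Y$ are in direct sum.

Let $K<D+L$. If the sum is not direct, then Lemmas 2 and 4 give $\rho-d-L\le R+w-1$. This contradicts $R\le\rho-\Delta$.

Let $K\ge D+L$. Apply Lemma 6 with $n_0=R+1$, so that $R+1\le n\le\rho$. If $A=\mathbb C^m$, then $\dim\Sigma_n=mK\ge nw$. Otherwise, the solution space of (8) has dimension at most $n+n(L+1)\delta(A)$. Since $A\otimes\mathbb C^K\subseteq\Sigma_n$, we obtain

$$\dim\Sigma_n\ge K\dim A+nw-n(L+1)\delta(A)\ge nw,$$

where the last step uses $n(L+1)\le\sigma K$. Hence $n\ge R+1$ generic tangent spaces are in direct sum.

By Theorem 1 the terms $g_r*s_r$ are unique up to order. By Lemma 3 each term determines its filter and its input up to scaling. □

## IV. Applications

We now return to the flower decomposition of [2]. The $M=I_1\cdots I_N$ sensors index the entries of an $I_1\times\dots\times I_N$ tensor, and each coefficient vector is a vectorized tensor of rank at most $P$.

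### A. Broken sensors

Let $\Omega$ be any nonempty set of $m$ working sensors. We take for $V$ the closure of the set of rank-$P$ tensors restricted to $\Omega$. This is an irreducible cone that spans $\mathbb C^m$.

For a set $B$ of sensors, let $\operatorname{rk}(B)$ be the generic rank of the corresponding rows of the Jacobian of the rank-$P$ model. Then

$$d=\operatorname{rk}(\Omega)\le P(I_1+\dots+I_N-N+1).$$

If all $I_n=2$, the gap $\Delta$ is thus less than $4(L+1)P(\log_2M+1)$.

Theorem 2 identifies the inputs and the coefficients on $\Omega$. The other coefficients follow whenever a generic rank-$P$ tensor is determined by its entries on $\Omega$, a condition that is needed even for known inputs.

**Corollary 1.** For the flower decomposition on $\Omega$, Theorem 2 holds with

$$\sigma=\min_{B\subseteq\Omega}\frac{|B|}{d-\operatorname{rk}(\Omega\setminus B)}, \tag{10}$$

where only positive denominators are considered. For the complete array, $\sigma=M/d$ and $\rho=MK/w$.

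*Proof.* Multiplying the coefficient of sensor $i$ by $\lambda^i$ preserves $V$, because $\lambda^i$ factors over the modes. Hence this map preserves $\delta$. As $\lambda\to0$, the image of a subspace $A$ tends to a coordinate subspace $\mathbb C^B$ of the same dimension. By semicontinuity, $\delta(\mathbb C^B)\ge\delta(A)$. Since $\delta(\mathbb C^B)=d-\operatorname{rk}(\Omega\setminus B)$, we obtain (10).

Call a set of $d$ sensors of rank $d$ a *basis*. Every basis contains at least $\delta(\mathbb C^B)$ sensors of $B$. In the complete array, independent uniform permutations of the indices in each mode turn a basis into a random basis that contains each sensor with probability $d/M$. Hence

$$\delta(\mathbb C^B)\le d|B|/M, \tag{11}$$

with equality if $B$ contains all sensors. Thus $\sigma K/(L+1)=MK/D>MK/w$. □

By Edmonds' packing theorem [14], $\lfloor\sigma\rfloor$ is the largest number of disjoint bases in $\Omega$.

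The second term of (2) cannot be omitted. Take $N=2$ and $P=1$, and let all sensors work except in one row, where only $b\ge1$ sensors work. Then $\sigma\le b$. Generic uniqueness fails for $R>bK/(L+1)$, however large the array is.

Table I compares the bounds in the setting of [2, Table III]. For $P=3$ in this fairly small array, $\Delta$ outweighs the gain and the values in [2] are better than our lower bound.

**TABLE I.** Number of generically identifiable inputs for a complete $10\times10\times10$ array with $K=100$ and $P=1$.

| $L$ | 1 | 2 | 3 |
|---|---|---|---|
| Guaranteed by [2, Theorem 5] | 33 | 24 | 19 |
| Guaranteed by Theorem 2 | 529 | 372 | 222 |
| Upper bound $\lfloor\rho\rfloor$ | 641 | 540 | 467 |

### B. Random failures

Random failures rarely create a weak spot in the array. The following argument is a simple form of Karger's sampling method for matroids [15]. Here $d$, $w$ and $\Delta$ refer to the complete array.

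**Corollary 2.** Let $K\ge3L+2$, $M\geq2$ and $0<\epsilon<1$. Assume that the sensors work independently with probability $p$, where $pM\ge4\epsilon^{-2}d^2\ln M$. With probability at least $1-M^{-d}$, decomposition (3) on the working sensors is generically essentially unique for all

$$R\le(1-\epsilon)\,pMK/w-\Delta.$$

*Proof.* A set of sensors is *closed* if adding any other sensor increases its rank. There are at most $M^d$ closed sets of rank less than $d$, since each is determined by at most $d-1$ sensors. By (11), the complement $B$ of such a set has at least $M/d$ elements.

By the Chernoff bound, $|B\cap\Omega|\ge(1-\epsilon)p|B|$ fails with probability at most $\exp(-\epsilon^2pM/(2d))\le M^{-2d}$. Hence all these inequalities hold with the stated probability.

They imply $\operatorname{rk}(\Omega)=d$. The empty set is closed, so they also give $m\ge(1-\epsilon)pM$. For $B'\subseteq\Omega$, apply the inequality and (11) to the complement of the closure of $\Omega\setminus B'$. This gives $\sigma\ge(1-\epsilon)pM/d$. Thus $\rho\ge(1-\epsilon)pMK/w$, and Theorem 2 applies. □

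### C. Recovering only the inputs

If only the inputs are wanted, poorly covered sensors can be discarded. For long records this strategy is optimal up to an additive term. Let $\hat\rho$ be the maximum of $\rho$ over all nonempty subarrays of $\Omega$, and let $D$ refer to $\Omega$.

**Theorem 3.** Let $K\ge\max\{D+L,\,3L+2\}$. Generically, the inputs are unique up to permutation and scaling if $R\le\hat\rho-2D$. They are not if $R>\hat\rho+2D$.

*Proof.* The first claim follows from Theorem 2 on a subarray that attains $\hat\rho$, since restriction does not increase $D$.

For the second claim, apply Lemma 6 with $n_0=\lfloor\hat\rho\rfloor+1$, so that $n\le R-1$. The space $A$ is invariant under the sensor scalings in the proof of Corollary 1. Hence $A=\mathbb C^B$ for some $B\subseteq\Omega$.

If $B\ne\Omega$, then the Jacobian of the model on $\Omega\setminus B$ with $n$ inputs has only scalings in its kernel. The proof of part 2 of Theorem 2 then gives $n\le\hat\rho$, a contradiction.

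Hence $\Sigma_n$ is the whole space, and the sums of $R-1$ terms contain a dense open set. Generically $\mathbf X-g_R*s_R$ lies in this set. We can therefore replace $s_R$ by any nearby input and adjust the other terms. □

### D. Scattered missing samples

Finally, let the observed entries form a set $\Xi\subseteq\{1,\dots,M\}\times\{1,\dots,K\}$. Again $d$ and $w$ refer to the complete array. For a set $B$ of entries, let $\operatorname{rk}_1(B)$ be the generic dimension of the restriction of $T(\theta)$ to $B$. Define

$$\tau=\min_{B\subseteq\Xi}\frac{|B|}{w-\operatorname{rk}_1(\Xi\setminus B)},$$

where only positive denominators are considered. This number involves only the model with one input.

**Theorem 4.** Let $K\ge3L+2$. Assume that $\Xi$ contains the complete records of a subarray $\Omega$ with $\operatorname{rk}(\Omega)=d$ and $|\Omega|\ge d+L$. Generically, the entries in $\Xi$ determine the inputs and the coefficients on $\Omega$, up to permutation and scaling, if $R\le\tau-w$. They do not if $R>\tau$.

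*Proof.* Let $Y_\Xi$ and $Y_\Omega$ be the cones of single terms restricted to $\Xi$ and to the records of $\Omega$. By Lemma 3 both have dimension $w$. The projection $Y_\Xi\to Y_\Omega$ is therefore generically finite and maps tangent spaces onto tangent spaces. Hence the Gauss map of $Y_\Xi$ is generically finite. Also, $Y_\Xi$ spans $\mathbb C^\Xi$.

The cone $Y_\Xi$ is invariant under multiplication of entry $(i,k)$ by $\lambda^{i+Mk}$. These exponents are distinct, so all fixed parts are coordinate subspaces. A generic tangent space meets $\mathbb C^B$ in dimension $w-\operatorname{rk}_1(\Xi\setminus B)$.

If $R+1$ generic tangent spaces are dependent, Lemma 2 thus gives $\tau\le R+w-1$. For $R\le\tau-w$ this is impossible, and Theorem 1 and Lemma 3 prove uniqueness.

For $R>\tau$, take a set $B$ that attains $\tau$. The intersections of $R$ generic tangent spaces with $\mathbb C^B$ are dependent. Hence the terms vary in a family of positive dimension with constant sum. Their restrictions to $\Omega$ vary as well, since the projection is locally injective at a generic point. □

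## V. Conclusion

We bounded the number of generically identifiable inputs of an FIR system with low-rank coefficient vectors from above and from below. The bounds hold for every set of working sensors, every $L\ge1$ and every $K\ge3L+2$, and they differ by less than four times the number of parameters of one filter. Up to this term there are two obstructions: too few observations in total, and too few observations of some group of model parameters. The exact threshold inside the gap, deterministic conditions of comparable range, and efficient algorithms are not addressed by these results.
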